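\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\xu}{\overline{x}}
\newcommand{\xl}{\underline{x}}
\newcommand{\Bs}{\mathcal{B}^*}
\DeclareMathOperator{\diag}{diag}

\title{Short Proofs for the Equilibria of\\ Coupled Adoption-Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two theorems of Alutto, Xu, Dabbene, Ishii and Ravazzi on a two-layer adoption-opinion model. When the maximal reproduction number is below one, global stability of the adoption-free equilibrium follows from one comparison lemma and a triangular Jacobian. When the minimal reproduction number exceeds one, an adoption-diffused equilibrium is the limit of an increasing iteration. Here we assume positive adoption rates, reversion rates and adoption-free opinions; without such an assumption the original statement can fail. The stability clause for this equilibrium then holds vacuously: inspecting the community with the largest adopter fraction shows that its hypotheses are never met. We therefore add a convergence theorem with satisfiable hypotheses, for small dismissal rates and weak feedback from adoption to opinions.
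\end{abstract}

\section{Introduction}
Whether a sustainable behavior takes hold depends both on exposure to those who practice it and on what people think of it. Compartmental models describe the first mechanism and opinion dynamics the second. Alutto et al.~\cite{source} combine the two, coupling a variant of the epidemic model of Xu and Ishii~\cite{xu} with Friedkin--Johnsen opinions~\cite{fj}. Their analysis consists of two theorems. The first gives a condition for adoption to die out. The second, on which their control design rests, concerns the existence and stability of an equilibrium with adopters in every community.

For proofs, \cite{source} refers to the longer paper~\cite{long}. There, extinction is proved with a perturbed comparison matrix, a Perron functional and a moving error variable. Existence is obtained from an invariant set of an auxiliary system and Brouwer's theorem. Stability is approached through contraction estimates, under a condition that, in the current version of~\cite{long}, differs from the one in~\cite{source}. Our subject is the statements of~\cite{source}.

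For epidemic models without opinions, it is classical to find the endemic state as a fixed point of an order-preserving map; see Hethcote and Thieme~\cite{ht}. The closest work to our existence proof is that of Gatti and Como~\cite{gc} on the network SIRS model. They iterate such a map from a small multiple of a Perron vector, a lower bound that also appears in~\cite{long}.

We first shorten the extinction proof. We keep the order of steps and the Jacobian of~\cite{long}, but each convergence step becomes one use of the same lemma. We then observe that the order-preserving reduction survives the coupling with opinions, which gives existence without an auxiliary system or a topological theorem. This needs a positivity assumption that holds throughout~\cite{long}. It is omitted in~\cite{source}, and we show that it cannot simply be dropped. Next, one inequality at one community shows that the stability hypotheses in \cite[Theorem~2(ii)]{source} are never satisfied. That clause is thus true but empty.

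Finally, we prove a nonempty substitute for small dismissal rates and weak opinion feedback. It uses standard tools for monotone systems~\cite{smith} and the extremal-ratio argument that gives uniqueness in~\cite{gc}. The proofs of the two original theorems do not depend on it.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:stability} proves the two theorems. Section~\ref{sec:conv} contains the substitute result, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
The vectors of ones and zeros are $\one$ and $\zero$. Products, quotients, absolute values, inequalities, and upper and lower limits of vectors are entrywise. Thus $\beta x(Wa)$ has entries $\beta_jx_j(Wa)_j$, and $a>\zero$ means that every entry is positive. We abbreviate $u(t)$ and $u(t+1)$ to $u$ and $u^+$.

We use the following Perron--Frobenius facts~\cite{bp}. The spectral radius $\rho(A)$ of a square matrix $A\ge0$ is an eigenvalue with nonnegative left and right eigenvectors, which are positive if $A$ is irreducible. If $0\le A'\le A$, then $\rho(A')\le\rho(A)$, strictly so if $A$ is irreducible and $A'\ne A$. We also use that a fixed point of a smooth map is locally exponentially stable if the Jacobian there has spectral radius below one.

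\section{Model Description}\label{sec:model}
Each of $n$ communities is split into susceptible, adopter and dissatisfied fractions. These form vectors $s,a,d\ge\zero$ with $s+a+d=\one$. The opinions form a vector $x\in[0,1]^n$.

\subsection{Adoption dynamics}
Given a physical interaction matrix $W\ge0$ and rates $\beta,\gamma,\theta,\delta\in[0,1]^n$ of adoption, reversion, dissatisfaction and dismissal, the fractions obey
\begin{align}
s^+&=\big(\one-\beta x(Wa)-\theta(\one-x)\big)s+\gamma xd,\label{eq:s}\\
a^+&=(\one-\delta)a+\beta xs(Wa),\label{eq:a}\\
d^+&=(\one-\gamma x)d+\theta(\one-x)s+\delta a.\label{eq:d}
\end{align}

\subsection{Opinion dynamics}
Let $\tilde W\ge0$ be the social interaction matrix, and let $\alpha,\lambda,\xi\ge\zero$ satisfy $\alpha+\lambda+\xi=\one$. With $\Lambda=\diag(\lambda)$ and $\Xi=\diag(\xi)$,
\begin{equation}\label{eq:x}
x^+=\alpha z+\Lambda\tilde Wx+\Xi Wa,\qquad x(0)=z.
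\end{equation}
The equilibria depend on $z\in[0,1]^n$, so $z$ is a fixed parameter. Global statements refer to all initial fractions.

\subsection{Coupled adoption-opinion model}
The two standing assumptions of~\cite{source} are as follows.

\begin{assumption}\label{as:1}
The matrices $W,\tilde W$ are irreducible and row-stochastic, and $\zero<\gamma+\theta<\one$.
\end{assumption}

\begin{assumption}\label{as:2}
In the graph of $\tilde W$, every node can reach a node $k$ with $\alpha_k>0$.
\end{assumption}

The state space is invariant. Indeed, \eqref{eq:s}--\eqref{eq:d} preserve $s+a+d$ and have nonnegative coefficients, because $\beta x(Wa)+\theta(\one-x)\le\one$, while \eqref{eq:x} is a convex combination.

Since $\Lambda\tilde W\le\tilde W$ and the two differ, $\rho(\Lambda\tilde W)<1$. For fixed $a$, the stationary opinion is therefore
\begin{equation}\label{eq:X}
X(a):=(I-\Lambda\tilde W)^{-1}(\alpha z+\Xi Wa)=\xo+Ka,
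\end{equation}
where $\xo:=X(\zero)$ and $K\ge0$. It lies in $[0,1]^n$, because $\zero\le\alpha z+\Xi Wa\le(I-\Lambda\tilde W)\one$.

\section{Stability results}\label{sec:stability}
Define
\begin{gather*}
q(x):=\gamma x+\theta(\one-x),\qquad \sigma(x):=\gamma x/q(x),\\
c(x):=\beta x\sigma(x),\\
M(x):=\diag(\one-\delta)+\diag(c(x))W.
\end{gather*}
The matrix $I-\Psi(x)$ of~\cite{source} is $\diag(\sigma(x))$. Let $\xl,\xu\in[0,1]^n$ satisfy $\xl\le x(t)\le\xu$ for all times and all initial fractions; for instance, $\xl=\alpha z$ and $\xu=\alpha z+\one-\alpha$. The reproduction numbers of~\cite{source} are
\[
R^A_{0,\min}=\rho(M(\xl)),\qquad R^A_{0,\max}=\rho(M(\xu)).
\]
As the definitions in~\cite{source} require, $q$ is taken to be positive at $\xl$, $\xu$ and $\xo$. This is automatic if $\gamma,\theta>\zero$. Elsewhere we put $\sigma_j=0$ if $q_j=0$.

The maps $\sigma$, $c$ and $M$ are nondecreasing. Along a trajectory without adopters $x(t)\to\xo$, so $\xl\le\xo\le\xu$ and
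\begin{equation}\label{eq:R}
R^A_{0,\min}\le R:=\rho(M(\xo))\le R^A_{0,\max}.
\end{equation}

\subsection{Adoption-free equilibrium}
The adoption-free equilibrium is the state $a=\zero$, $x=\xo$, $s=\sigma(\xo)$. Convergence to it rests on the following fact.

\begin{lemma}\label{lem}
Let $A\ge0$ with $\rho(A)<1$. If a bounded sequence satisfies $u^+\le Au+b+o(1)$, then $\limsup u\le(I-A)^{-1}b$.
\end{lemma}
\begin{proof}
The upper limit $\hat u$ satisfies $(I-A)\hat u\le b$. Multiply by $(I-A)^{-1}=\sum_{k\ge0}A^k\ge0$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{th:free}
Under Assumptions~\ref{as:1} and~\ref{as:2}, if $R^A_{0,\max}<1$, the adoption-free equilibrium is globally asymptotically stable.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem} to each of the following lines in turn:
\begin{align*}
s^+&\le(\one-q(\xu))s+\gamma\xu,\\
a^+&\le M(\xu)a+o(1),\\
|x^+-\xo|&\le\Lambda\tilde W|x-\xo|+o(1),\\
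|s^+-\sigma(\xo)|&\le(\one-q(\xo))\,|s-\sigma(\xo)|+o(1).
\end{align*}
The first follows from \eqref{eq:s}, $d\le\one-s$ and $x\le\xu$. It gives $\limsup s\le\sigma(\xu)$, which with \eqref{eq:a} yields the second. Hence $a\to\zero$, which with \eqref{eq:x} yields the third. Hence $x\to\xo$, and \eqref{eq:s} yields the fourth, so $s\to\sigma(\xo)$.

In the coordinates $(a,x,s)$, the Jacobian at the equilibrium is block triangular. Its diagonal blocks $M(\xo)$, $\Lambda\tilde W$ and $\diag(\one-q(\xo))$ have spectral radii below one, the first by \eqref{eq:R}. This proves stability.
\end{proof}

\subsection{Adoption-diffused equilibrium}
An equilibrium $(a^*,d^*,x^*)$ is \emph{adoption-diffused} if $a^*>\zero$. To obtain one, we assume that every community is able to keep adopting.

\begin{assumption}\label{as:3}
The vectors $\beta$, $\gamma$ and $\xo$ are positive.
\end{assumption}

This holds under the standing hypotheses of \cite[Section~II and Corollary~1]{long}. Remark~\ref{rem:deg} explains why it is needed and treats the parameters that it excludes.

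To state the second theorem, let $\Bs=\diag(\beta x(Wa^*))$ and $\nu=\max_j\{\theta_j(1-\xl_j)-\delta_j\}$. Let $\varphi$ be the maximum over $a,d,x\in[0,1]^n$ of
\begin{equation}\label{eq:phi}
\big\|\diag(\one-\delta)-\Bs+\diag\big(\beta x(\one-a-d)\big)W\big\|_\infty .
\end{equation}
In~\cite{source}, the opinion inside $\Bs$ is written $x(t)$. Our proof allows any value in $[0,1]^n$, either held fixed in \eqref{eq:phi} or varying with the maximization. The constant $\eta$ below is left undefined in~\cite{source}. Its analogue in~\cite{xu} is the largest value of $1-q_j$, and its value plays no role here.

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{th:diff}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let $R^A_{0,\min}>1$.
\begin{enumerate}
\item[(i)] An adoption-diffused equilibrium $(a^*,d^*,x^*)$ exists.
\item[(ii)] Such an equilibrium is asymptotically stable for all nonzero initial conditions, provided that
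\begin{equation}\label{eq:h1}
\beta_j\textstyle\sum_kW_{jk}\le\delta_j+\Bs_{jj}\quad\text{for all }j
\end{equation}
and, for some $\varsigma_1,\varsigma_2>0$,
\begin{align}
\nu^2+\frac{\varsigma_2\nu^2}{1-\eta^2}+\frac{\varsigma_1\varphi^2}{1-\varphi^2}&<\varsigma_1,\label{eq:h2}\\
\rho^2(\Bs)+\frac{\varsigma_1\rho^2(\Bs)}{1-\varphi^2}+\frac{\varsigma_2\eta^2}{1-\eta^2}&<\varsigma_2.\label{eq:h3}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $a\in(0,1]^n$ and $x=X(a)$, put
\[
F(a):=\Big(\one+\frac{\delta}{\gamma x}+\frac{\delta}{c(x)(Wa)}\Big)^{-1}\in(0,1]^n.
\]
The map $F$ is continuous and nondecreasing. Since $c(\xo)>\zero$, the matrix $M(\xo)$ is irreducible. Its Perron vector $v>\zero$ satisfies
\begin{equation}\label{eq:v}
c(\xo)(Wv)=\big((R-1)\one+\delta\big)v,
\end{equation}
and $R>1$ by \eqref{eq:R}. As $X(\varepsilon v)\ge\xo$, for small $\varepsilon>0$ and all $j$,
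\begin{equation}\label{eq:sub}
\frac{\varepsilon v_j}{F_j(\varepsilon v)}\le\varepsilon v_j\Big(1+\frac{\delta_j}{\gamma_j\xo_j}\Big)+\frac{\delta_j}{R-1+\delta_j}\le1.
\end{equation}
So the iterates $F^k(\varepsilon v)$ increase to a fixed point $a^*>\zero$. Set $x^*=X(a^*)$ and
\begin{equation}\label{eq:sd}
s^*=\frac{\delta a^*}{\beta x^*(Wa^*)},\qquad d^*=\frac{\delta a^*+\theta(\one-x^*)s^*}{\gamma x^*}.
\end{equation}
These nonnegative vectors make \eqref{eq:a}--\eqref{eq:x} stationary, and
\[
a^*+d^*+s^*=a^*+\frac{\delta a^*}{\gamma x^*}+\frac{s^*}{\sigma(x^*)}=\frac{a^*}{F(a^*)}=\one .
\]
They therefore form an equilibrium.

(ii) We show that \emph{no adoption-diffused equilibrium satisfies \eqref{eq:h1}--\eqref{eq:h3}}. Let $j$ maximize $a^*_j$, so that $(Wa^*)_j\le a^*_j$. Then $\Bs_{jj}\le\beta_ja^*_j$, and $\delta_ja^*_j=\beta_jx^*_js^*_j(Wa^*)_j$ gives $\delta_j\le\beta_js^*_j$. Adding,
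\begin{equation}\label{eq:key}
\delta_j+\Bs_{jj}\le\beta_j(1-d^*_j).
\end{equation}
The left side of \eqref{eq:h1} is $\beta_j>0$, so \eqref{eq:h1} forces $d^*_j=0$. But $d^*_j\ge\delta_ja^*_j$ by \eqref{eq:d}, so $\delta_j=0$. If $\delta>\zero$, this ends the proof.

If zero dismissal rates are allowed, \eqref{eq:h1} with $\delta_j=0$ gives $(Wa^*)_j=1$. Every $k$ with $W_{jk}>0$ then has $a^*_k=1$ and is also a maximizer. By irreducibility, $\delta=\zero$ and $a^*=\one$. In \eqref{eq:phi}, $\Bs$ is now $\diag(\beta)$ if held fixed, by \eqref{eq:h1}, and $\diag(\beta x)$ otherwise. In both cases the $k$th absolute row sum is at most $1-\Bs_{kk}+\beta_kx_k\le1$, with equality at $a=d=\zero$, $x=\one$. Thus $\varphi=1$, and \eqref{eq:h2}--\eqref{eq:h3} cannot hold, since they divide by $1-\varphi^2$.
\end{proof}

\begin{remark}
Deleting \eqref{eq:h1} would not make $\varphi$ a contraction factor. By \eqref{eq:key}, row $j$ of the matrix in \eqref{eq:phi} has sum at least $1+\beta_jd^*_j$ at $a=d=\zero$, $x=\one$. Hence $\varphi\ge1$ at every adoption-diffused equilibrium, even without Assumption~\ref{as:3}.
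\end{remark}

\begin{remark}[Degenerate parameters]\label{rem:deg}
Without Assumption~\ref{as:3}, part (i) can fail. Take $n=2$, all entries of $W$ and $\tilde W$ equal to $1/2$, $\alpha=\one$ and $z=\xl=(1,0)$. Let $\beta_j=0.9$, $\delta_j=0.1$ and $\gamma_j=\theta_j=0.4$. Then $R^A_{0,\min}=1.35$, but $a_2^+=0.9a_2$.

Under Assumptions~\ref{as:1}--\ref{as:2} and $R^A_{0,\min}>1$ alone, the same construction gives an equilibrium with $a^*\ne\zero$, which is adoption-diffused whenever any equilibrium is. To see this, extend $F$ to $[0,1]^n$ by reading $\delta_j/0$ as $\infty$ if $\delta_j>0$ and as $0$ otherwise. By Tarski's theorem~\cite{tarski}, this nondecreasing self-map has a fixed point $a^*$ that dominates every $a$ with $a\le F(a)$. Estimate \eqref{eq:sub} holds on the support of a Perron vector $v\ge\zero$, so $a^*\ne\zero$. Where $c_j(x^*)(Wa^*)_j>0$, use \eqref{eq:sd}. Elsewhere $\delta_ja^*_j=0$, and $s^*_j=\sigma_j(x^*)(1-a^*_j)$ is stationary. Finally, every equilibrium has $a\le F(a)$: this is trivial where $\delta_ja_j=0$, and elsewhere stationarity forces \eqref{eq:sd}, so $a_j=F_j(a)$.

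Part (ii) uses Assumption~\ref{as:3} only through $\beta>\zero$. If $\beta_j=0$, then $a^*_j>0$ forces $\delta_j=0$. In that case $a_j(t)$ is constant, and no equilibrium is asymptotically stable.
\end{remark}

\section{A satisfiable convergence condition}\label{sec:conv}
Since Theorem~\ref{th:diff}(ii) applies to no equilibrium, we give another criterion. Its first condition limits dismissal. Its second limits the shift of opinions caused by adoption, and holds automatically if $\xi=\zero$.

\begin{theorem}\label{th:new}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $R^A_{0,\min}>1$, and let $(a^*,d^*,x^*)$ be an adoption-diffused equilibrium. If
\begin{gather}
\delta\le\theta(\one-\xu),\label{eq:n1}\\
(x^*-\xo)(\gamma+\theta/\xo)<(\gamma x^*+\delta)a^*,\label{eq:n2}
\end{gather}
then this equilibrium is locally exponentially stable and attracts every trajectory with $a(0)\ne\zero$.
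\end{theorem}

\begin{proof}
Put $y=a+s$. In the coordinates $(a,y,x)$, the update map $T$ consists of \eqref{eq:x} and
\begin{align*}
a^+&=(\one-\delta)a+\beta x(y-a)(Wa),\\
y^+&=(\one-q(x))y+\gamma x+\big(\theta(\one-x)-\delta\big)a.
\end{align*}
Trajectories stay in $D=\{\zero\le a\le y\le\one,\ \zero\le x\le\xu\}$. On $D$, condition \eqref{eq:n1} gives $\partial y_j^+/\partial a_j\ge0$ and $\partial a^+_j/\partial a_j\ge1-\delta_j-x_j\ge0$. Also $\partial y^+_j/\partial x_j=\gamma_jd_j+\theta_js_j\ge0$, and the other partial derivatives are plainly nonnegative. As $D$ is convex, $T$ preserves order on $D$.

\emph{Persistence.} Lemma~\ref{lem}, applied to $-x$, gives $\liminf x\ge\xo$. Hence $y^+\ge(\one-q(\xo))y+\gamma\xo-o(1)$, and likewise $\liminf y\ge\sigma(\xo)$. With $\kappa=R^{-1/3}<1$, we eventually have $x\ge\kappa\xo$ and $y\ge\kappa\sigma(\xo)$.

From then on, a zero entry $a_j$ becomes positive one step after $(Wa)_j>0$. Positive entries always stay positive, as $\delta\le\theta<\one$. By irreducibility, $a(t_0)>\zero$ at some later time $t_0$. With $v$ as in \eqref{eq:v}, choose $\varepsilon>0$ such that $\varepsilon v\le a(t_0)$ and $\varepsilon v\le(\kappa-\kappa^2)\sigma(\xo)$. If $t\ge t_0$ and $a\ge\varepsilon v$, comparison with the point $(\varepsilon v,\kappa\sigma(\xo),\kappa\xo)\in D$ gives
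\[
a^+\ge(\one-\delta)\varepsilon v+\kappa^3\varepsilon c(\xo)(Wv)\ge\kappa^3R\,\varepsilon v=\varepsilon v .
\]
Thus $\liminf a>\zero$.

\emph{Convergence.} The suprema $\omega_m$ of the trajectory over $t\ge m$ lie in $D$ and satisfy $\omega_{m+1}\le T(\omega_m)$. So the upper limit $\omega$ satisfies $\omega\le T(\omega)$. Writing now $\omega=(a,y,x)$ and $s=y-a$, we get
\begin{equation}\label{eq:lim}
\begin{gathered}
\delta a\le\beta xs(Wa),\qquad x\le X(a),\\
q(x)s\le\gamma x(\one-a)-\delta a .
\end{gathered}
\end{equation}
At the equilibrium these are equalities. Let $r=\max_ja_j/a^*_j>0$. We work at a maximizing index and omit it from the notation. Since the whole vector $a$ is at most $ra^*$, the first two inequalities give
\[
xs\ge x^*s^*,\qquad x-x^*\le(r-1)(x^*-\xo).
\]
Insert $s\ge x^*s^*/x$ in the third and subtract its equilibrium version. With $g=\gamma(1-a)+\theta s^*/x$, the result is
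\begin{equation}\label{eq:ratio}
\begin{aligned}
(r-1)(\gamma x^*+\delta)a^*&\le(x-x^*)g\\
&\le(r-1)(x^*-\xo)g.
\end{aligned}
\end{equation}
As $x\ge\xo$, we have $0\le g\le\gamma+\theta/\xo$, so \eqref{eq:n2} forces $r\le1$.

For the lower limit, take $r=\min_ja_j/a^*_j$, which is positive by persistence. The inequalities from \eqref{eq:lim} to \eqref{eq:ratio} are reversed and the bounds on $g$ are unchanged, so \eqref{eq:n2} forces $r\ge1$. Hence $a(t)\to a^*$. As in Theorem~\ref{th:free}, Lemma~\ref{lem} then gives $x(t)\to x^*$ and $y(t)\to\one-d^*$.

\emph{Stability.} The equilibrium lies in $D$, being a limit of trajectories, so the Jacobian $J$ of $T$ there is nonnegative. Let $u=(a^*,h,p)\ge\zero$, where $p=x^*-\xo=Ka^*$ and
\[
q(x^*)h=\big(\theta(\one-x^*)-\delta\big)a^*+(\gamma d^*+\theta s^*)p.
\]
The $y$- and $x$-components of $u-Ju$ vanish. Its $a$-component is $\beta x^*(Wa^*)(a^*-h-s^*p/x^*)$, which equals
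\[
\frac{\beta x^*(Wa^*)}{q(x^*)}\Big[(\gamma x^*+\delta)a^*-p\Big(\gamma(\one-a^*)+\frac{\theta s^*}{x^*}\Big)\Big]
\]
and is positive by \eqref{eq:n2}. Suppose $\rho(J)\ge1$, and let $\ell\ge\zero$ be a corresponding left eigenvector. Then $\ell^T(u-Ju)\le0$, so the $a$-component of $\ell$ vanishes. Hence $\rho(J)$ is an eigenvalue of the $(y,x)$ block of $J$. That block is triangular, with diagonal blocks $\diag(\one-q(x^*))$ and $\Lambda\tilde W$ of spectral radius below one, a contradiction.
\end{proof}

\begin{example}
Take any irreducible row-stochastic $W$ and $\tilde W$. In every community, let $\beta_j=0.9$, $\delta_j=0.1$, $\gamma_j=\theta_j=0.4$, $\alpha_j=0.8$, $\lambda_j=\xi_j=0.1$ and $z_j=0.5$. We may use $\xl_j=0.4$ and $\xu_j=0.6$, so $R^A_{0,\min}=1.044$ and \eqref{eq:n1} reads $0.1\le0.16$. The iteration in Theorem~\ref{th:diff}(i), with $v=\one$, stays among the multiples of $\one$. Thus $\xo_j=4/9$ and $x^*-\xo=a^*/9$, and \eqref{eq:n2} follows from $1.3/9<1.6/9+0.1$. So Theorem~\ref{th:new} applies.
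\end{example}

\section{Conclusion}\label{sec:conclusion}
We reduced the two theorems of~\cite{source}, the second under a positivity assumption, to a comparison lemma, an increasing iteration and inequality \eqref{eq:key}. The last of these also bears on control. The constant-policy problem of~\cite{source} has \eqref{eq:h1}--\eqref{eq:h3} among its constraints, and a constant policy only changes $z$ in the opinion update. For $\beta>\zero$, no policy therefore meets those constraints at an adoption-diffused equilibrium. Conditions \eqref{eq:n1}--\eqref{eq:n2} are candidates to replace them. They are sufficient conditions only, and convergence under large dismissal rates or strong opinion feedback is not settled here.

\begin{thebibliography}{9}
\bibitem{source} M.~Alutto, Q.~Xu, F.~Dabbene, H.~Ishii, and C.~Ravazzi, ``Model predictive control for coupled adoption-opinion dynamics,'' arXiv:2601.16722, 2026.
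\bibitem{xu} Q.~Xu and H.~Ishii, ``On a discrete-time networked SIV epidemic model with polar opinion dynamics,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~11, no.~6, pp.~6636--6651, 2024.
\bibitem{fj} N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol.~15, no.~3--4, pp.~193--206, 1990.
\bibitem{long} M.~Alutto, Q.~Xu, F.~Dabbene, H.~Ishii, and C.~Ravazzi, ``Predictive control strategies for sustaining innovation adoption on multilayer social networks,'' arXiv:2509.01457, 2025.
\bibitem{ht} H.~W. Hethcote and H.~R. Thieme, ``Stability of the endemic equilibrium in epidemic models with subpopulations,'' \emph{Math. Biosci.}, vol.~75, pp.~205--227, 1985.
\bibitem{gc} G.~Gatti and G.~Como, ``On the dynamic behavior of the network SIRS epidemic model,'' arXiv:2604.21065, 2026.
\bibitem{smith} H.~L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
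\bibitem{bp} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{tarski} A.~Tarski, ``A lattice-theoretical fixpoint theorem and its applications,'' \emph{Pacific J. Math.}, vol.~5, pp.~285--309, 1955.
\end{thebibliography}

\end{document}
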